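# Static and Dynamic Seat Allocation Models with Three or More Substitutable Resources: Value Functions Are Locally Arbitrary up to an Affine Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an airline sells specific and flexible products on two flights, the value function is multimodular and optimal booking decisions follow monotone switching curves. We ask what replaces this structure when there are more flights. Suppose that three or more flights are each sold as a specific product and are linked by flexible products. We show that every function on a finite set of inventory vectors coincides, up to a translation and an affine term, with the value function of some instance. Consequently, every subset of such a set is the optimal acceptance region there. The instances have independent demands and are both static and dynamic. They use time-varying demand and a number of fare classes that depends on the function, and the affine term may be large. We also classify all connected portfolios of specific, flexible, and connecting products in which every leg is sold on its own. The same conclusion holds with exactly three exceptions: a single leg, two legs linked only by flexible products, and legs linked only by one itinerary that uses all of them.

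## 1. Introduction and literature review

Airlines control the sale of seats with simple rules. On a single leg, a fare class stays open as long as the remaining inventory exceeds a protection level. This rule is optimal because the value function is concave. Lautenbacher and Stidham (1999) established this in an omnibus model, which contains both the static model with batch requests and the dynamic model with single requests.

Most products, however, tie several legs together. A *flexible product* lets the airline seat the customer on any one of several flights (Gallego and Phillips, 2004). A *connecting product* needs a seat on each leg of an itinerary. A basic question of revenue management (RM) is what the optimal rules then look like.

For two resources, there is a satisfying answer. Morton (2006) proved that the dynamic value function is submodular for substitutes and supermodular for complements. Chen *et al.* (2010) described the optimal dynamic policy for two flights with flexible demand by four monotone switching curves. Sayah and Irnich (2013), whose paper is our starting point, proved that multimodularity also propagates in the static model and obtained a common policy for both models; see also Sayah and Irnich (2019). In each case one finds inequalities between neighboring states that the Bellman operators preserve. Queueing control uses the same method (Koole, 2006), and its extension from two to three dimensions is a recognized difficulty (Koole, 2012).

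With more resources, the literature relies on bounds and approximations (e.g., Zhang and Cooper, 2005; Gönsch and Steinhardt, 2013). Particular forms of structure are known to fail. For instance, bid-price controls need not be optimal (Talluri and van Ryzin, 1998); see also the structural analysis of Bertsimas and Popescu (2003). Papadimitriou *et al.* (2021) proved that the closely related online matching problem is PSPACE-hard when the number of resources is part of the input. These results leave room for a structural theory of three flights based on weaker inequalities, higher differences, or a bounded number of thresholds per line of states.

Our first contribution rules out such a theory when fares and demand are unrestricted. Take three or more flights, each sold on its own, that are linked by flexible products. For any function $g$ on a finite set $B\subset\mathbb Z^m$, we construct an instance with

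$$V_\tau(y^0+z)=\gamma+R\,(z_1+\dots+z_m)+g(z)\qquad\text{for all }z\in B,$$

where the argument of $V_\tau$ is the remaining inventory. The equality is exact. Hence no nontrivial linear inequality between second or higher differences is valid for all instances. Moreover, the states in $y^0+B$ at which a request should be accepted can form any subset. A flexible product earns the same fare on each of its flights in our instances.

Our second contribution is a classification that includes connecting products, and thus the classical network RM model. Among connected portfolios in which every leg is sold on its own, three families have componentwise concave value functions. All others have the property above, so there is no intermediate case.

The constructions use time-varying demand. The horizon, the capacities, and the number of fare classes depend on $g$, and $R$ may be much larger than $g$. The results therefore concern exact optimal policies. They give no lower bound on the revenue lost by a threshold heuristic.

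The form of our statement is borrowed from economic theory, in particular from the Sonnenschein–Mantel–Debreu theorem on excess demand (see Debreu, 1974) and from Boldrin and Montrucchio's (1986) theorem on optimal growth policies. Those constructions may choose multivariate utility functions. Here, revenue is linear and unsold seats are worthless, so a function can be shaped only through the sequence of requests.

Section 2 states the model. In Section 3, we show that sequences of requests can impose linear constraints on the inventory. Section 4 uses these constraints to construct arbitrary value functions. Section 5 derives the results on policies and the classification, and Section 6 concludes.

## 2. Problem formulation

Let $\mathcal I=\{1,\dots,m\}$ be the set of legs. We write $e_i$ for the unit vectors, $e_S=\sum_{i\in S}e_i$, $\mathbf 1=e_{\mathcal I}$, and $\|y\|=\sum_i|y_i|$. A *product type* $Q$ is the set of consumption vectors with which a request may be served. We consider

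- the *specific* type $\{e_i\}$ of a leg $i$,
- the *flexible* type $\{e_i:i\in S\}$ on a set $S\subseteq\mathcal I$ with $|S|\ge2$,
- the *connecting* type $\{e_S\}$ on a set $S\subseteq\mathcal I$ with $|S|\ge2$.

A product is a type together with a fare $r>0$.

**Definition 1.** *A* portfolio *is a set of types that contains all $m$ specific types. It is* connected *if the sets $S$ of its nonspecific types form a connected hypergraph on $\mathcal I$. It is* exceptional *if*

*(E1) $m=1$, or*

*(E2) $m=2$ and the flexible type is its only nonspecific type, or*

*(E3) $m\ge2$ and the connecting type on $\mathcal I$ is its only nonspecific type.*

In particular, no portfolio with $m\ge3$ and a flexible type is exceptional. A portfolio that is not connected splits into independent problems.

Periods are numbered backwards, $t=\tau,\dots,1$. In period $t$, a batch of $d$ requests for a product $(Q,r)$ arrives, with $Q$ in the portfolio. The triples $(Q,r,d)$ have finitely supported distributions and are independent across periods. For remaining inventory $y\in\mathbb Z^m_{\ge0}$, the omnibus model is given by $V_0=0$ and

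$$V_t(y)=\mathbb E\,\max\Big\{r\|u\|+V_{t-1}\Big(y-\sum_{v\in Q}u_vv\Big):u\in\mathbb Z_{\ge0}^Q,\ \|u\|\le d,\ \sum_{v\in Q}u_vv\le y\Big\}.\tag{1}$$

We construct only *Bernoulli instances*. In these, one product $(Q_t,r_t)$ is scheduled for period $t$, and a single request for it arrives with probability $p_t$. Then

$$V_t(y)=(1-p_t)V_{t-1}(y)+p_t\max\Big\{V_{t-1}(y),\ \max_{v\in Q_t,\,v\le y}\big(r_t+V_{t-1}(y-v)\big)\Big\}.\tag{2}$$

A Bernoulli instance is dynamic because at most one request arrives per period. It is also static, with one fare class per period. Fare classes may arrive in any order and may have equal fares.

The exceptional portfolios are covered by known arguments.

**Lemma 1.** *For an exceptional portfolio, every value function of model (1) is componentwise concave.*

*Proof.* The argument is recalled in Appendix A. □

## 3. Functions generated by the control operators

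Throughout Sections 3 and 4, we fix a connected portfolio that is not exceptional. Our aim is to realize every function in the following sense.

**Definition 2.** *A real function $g$ is* realizable *on a finite set $B\subset\mathbb Z^m$ if, for every sufficiently large $R$, there are a Bernoulli instance, a constant $\gamma$, and a vector $y^0$ with $y^0+B\subset\mathbb Z^m_{\ge0}$ such that*

$$V_\tau(y^0+z)=\gamma+R\,\mathbf 1^\top z+g(z)\qquad\text{for all }z\in B.\tag{3}$$

### 3.1. Control operators

Let $\Omega$ be the set of functions $\mathbb Z^m\to[-\infty,\infty)$ with the topology of pointwise convergence. Put $\operatorname{dom}f=\{y:f(y)>-\infty\}$. For a statement $P$, let $\iota[P]$ be $0$ if $P$ holds and $-\infty$ otherwise, and let $\delta(y)=\iota[y=0]$. Define

$$\begin{aligned}A_{i,p}f(y)&=(1-p)f(y)+pf(y-e_i),\\ D_{v,s}f(y)&=\max\{f(y),\,s+f(y-v)\},\\ F_Qf(y)&=\max_{v\in Q}f(y-v).\end{aligned}$$

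The *basic operators* are

- $A_{i,p}$ for $i\in\mathcal I$ and $0<p<1$,
- $D_{v,s}$ for the specific and connecting types $\{v\}$ of the portfolio and $s\in\mathbb R$,
- $F_Q$ for the flexible types $Q$ of the portfolio,
- translations of the argument and additions of real constants.

They are continuous maps of $\Omega$ into itself. A *word* is a finite composition of basic operators. We define $\mathcal K$ as the closure in $\Omega$ of $\{W\delta:W\text{ is a word}\}$.

A *direction* is a vector $\pm v$, where either $\{v\}$ is a type of the portfolio or $v=e_i-e_j$ for a flexible type $\{e_i,e_j\}$ of the portfolio.

**Lemma 2.** *The set $\mathcal K$ is closed under the basic operators, under multiplication by positive constants, and under the following operations.*

*(i)* Trimming *by $w=\pm e_i$, which replaces $f(y)$ by $f(y)+\iota[y-w\in\operatorname{dom}f]$.*

*(ii)* Spreading *along a direction $v$, which replaces $f(y)$ by*

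$$\sup_{t\in J}\{f(y-tv)-\rho|t|\},$$

*provided that this is nowhere $+\infty$. Here the* range *$J$ is a finite or infinite integer interval containing $0$, and the* penalty *$\rho\ge0$ is zero unless $v=\pm e_i$.*

*Proof.* Closure under the basic operators follows from their continuity. For $\lambda>0$, we have $\lambda W\delta=W'\delta$, where $W'$ arises from $W$ by multiplying all parameters $s$ and all added constants by $\lambda$.

Trimming by $e_i$ is the limit of $A_{i,p}f(y)$ as $p\to0$. Trimming by $-e_i$ is the limit of $A_{i,p}f(y+e_i)$ as $p\to1$.

For (ii), note that $D_{-v,s}f(y)=s+D_{v,-s}f(y+v)$, and that $D_{e_i-e_j,0}f(y)=F_{\{e_i,e_j\}}f(y+e_j)$. Thus $D_{v,-\rho}$ and $D_{-v,-\rho}$ preserve $\mathcal K$. Spreading with range $[-n',n]$ is $D_{v,-\rho}^{\,n}D_{-v,-\rho}^{\,n'}$, and infinite ranges are pointwise limits. □

Unless we state otherwise, spreading has range $\mathbb Z$ and penalty $0$.

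We now relate the operators to requests. We include the operator

$$T_{v,s,p}f=(1-p)f+p\,D_{v,s}f,\qquad 0\le p\le1,$$

for real-valued $f$ and types $\{v\}$ of the portfolio.

**Lemma 3.** *Let $\lambda>0$. Every function obtained from $-\lambda\|y\|$ by finitely many basic operators and operators $T_{v,s,p}$ is realizable on every finite set $B$.*

*Proof.* Translations and constants commute with the other operators and can be absorbed into $B$, $y^0$, and $\gamma$. Let $k$ operators remain, and choose $n$ with $n\mathbf 1+B\subseteq[k,2n]^m$.

At the end of the horizon, schedule for each leg $n$ certain specific requests at fare $R+\lambda$ and $n$ at fare $R-\lambda$. The resulting value function satisfies

$$V(y)=\text{const}+R\,\mathbf 1^\top y+f(y-n\mathbf 1)\quad\text{on }[j,2n]^m,\tag{4}$$

with $j=0$ and $f=-\lambda\|\cdot\|$.

We now put one period in front for each operator, increasing $j$ by one each time. All operators preserve the bound $|f(y)-f(y-e_i)|\le\lambda$. By (2), the function $f$ in (4) changes as follows.

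- A request of type $\{v\}$ with fare $R\,\mathbf 1^\top v+s$ and probability $p$ yields $T_{v,s,p}f$. For $p=1$, this is $D_{v,s}f$.
- For $v=e_i$ and $s=\lambda$, acceptance is optimal on the whole box, and the result is $A_{i,p}f+p\lambda$.
- A certain request of flexible type $Q$ at fare $R+\lambda$ yields $F_Qf+\lambda$.

All fares are positive for large $R$. After $k$ steps, we obtain (3) with $y^0=n\mathbf 1$. □

Since $W(-\lambda\|\cdot\|)\to W\delta$ as $\lambda\to\infty$, the functions of Lemma 3 approximate every element of $\mathcal K$. Our main task is therefore to prove $\mathcal K=\Omega$.

### 3.2. Imposing linear constraints

The Bellman operators provide no direct way to add two different functions. The next lemma shows that certain constraints can nevertheless be added to any element of $\mathcal K$. Define

$$\mathcal N=\big\{a\in\{-1,0,1\}^m\setminus\{0\}:\ \iota[a^\top y=0]\in\mathcal K\big\}.$$

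Clearly $\mathcal N=-\mathcal N$. Spreading $\delta$ along all other unit vectors shows that $e_i\in\mathcal N$.

**Lemma 4.** *If $a\in\mathcal N$, $c\in\mathbb Z$, and $f\in\mathcal K$, then $f+\iota[a^\top y\ge c]\in\mathcal K$.*

*Proof.* We first show that it suffices to prove

$$u_n:=-\|y\|+\iota[a^\top y\ge-n]\in\mathcal K\qquad\text{for all integers }n\ge0.\tag{5}$$

By continuity, we may assume $f=W\delta$. A basic operator replaces the domain of a function by a finite union or intersection of its translates. It therefore moves a half-space with normal $a$ by a fixed integer amount. Hence

$$\operatorname{dom}W(\lambda u_n)=\{y:a^\top y\ge\beta-n\}$$

for all $\lambda>0$, with an integer $\beta$ that depends only on $W$ and $a$.

Fix $n\ge0$ with $\beta-n\le c$, and choose $w=\pm e_i$ with $a^\top w=1$. Each trimming by $w$ raises the right-hand side of the constraint by one and leaves the remaining values unchanged. Thus

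$$W(\lambda u_n)+\iota[a^\top y\ge c]\in\mathcal K.$$

As $\lambda\to\infty$, we have $\lambda u_n\to\delta$, and the claim follows from the continuity of $W$.

If $a=\pm e_i$, then (5) results from spreading $\delta$ along every unit vector with penalty $1$ and a suitable range. So the lemma holds for bounds on single coordinates.

It remains to prove (5) for general $a\in\mathcal N$. The operations below are available with both signs of each coordinate, so we may assume $a=e_S$. Let $b\ge0$ be an integer.

Spread $\iota[a^\top y=0]$ along one $e_i$ with $i\in S$, using penalty $1$ and range $[-b,b]$. Then impose the bounds $y_i\le0$ for $i\in S$ and $y_i=0$ for $i\notin S$. The result is

$$-\|y\|+\iota[y\in Z_b],\qquad Z_b=\{z\le0:\ z_i=0\text{ for }i\notin S,\ \|z\|\le b\}.$$

Next, spread along every $e_i$ with penalty $1$, using range $\mathbb Z_{\ge0}$ for $i\in S$ and range $\mathbb Z$ otherwise. The new value at $y$ is the maximum of $-\|z\|-\|y-z\|$ over all $z\in Z_b$ with $z_i\le y_i$ for $i\in S$. If any such $z$ exists, then the choice $z_i=\min\{y_i,0\}$ for $i\in S$ is feasible and attains the upper bound $-\|y\|$. We have therefore obtained

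$$-\|y\|+\iota\Big[\sum_{i\in S}\min\{y_i,0\}\ge-b\Big]\in\mathcal K.$$

This domain is closed upwards, so trimming by $e_i$ translates it by $e_i$. Take $b=n+N|S|$ and trim $N$ times by each $e_i$ with $i\in S$. This gives

$$-\|y\|+\iota\Big[\sum_{i\in S}\min\{y_i,N\}\ge-n\Big]\in\mathcal K.$$

Letting $N\to\infty$ proves (5). □

We call the operation of Lemma 4 a *cut*. Two cuts impose an equation.

In terms of requests, the constraint is prepared late in the booking horizon, far from the states of interest and at a much larger revenue scale than $f$. The requests that produce $f$ merely displace it. Very unlikely high-fare requests then move it into position while hardly changing $f$.

### 3.3. Available constraints

We derive further elements of $\mathcal N$ by eliminating variables, as in the Fourier–Motzkin method.

**Lemma 5.** *The set $\mathcal N$ contains $e_i+e_j$ and $e_i-e_j$ for all $i\ne j$. If $m\ge3$, it also contains a vector with exactly three nonzero entries.*

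*Proof.* Let $a,b\in\mathcal N$ satisfy $a+b\in\{-1,0,1\}^m\setminus\{0\}$, and let $v$ be a direction. Then

$$a^\top v=1\ \text{ and }\ b^\top v=-1\quad\Longrightarrow\quad a+b\in\mathcal N.\tag{6}$$

Indeed, $\iota[a^\top y=b^\top y=0]\in\mathcal K$ by Lemma 4, and spreading it along $v$ gives $\iota[(a+b)^\top y=0]$.

Rule (6) has two consequences. First, a nonzero entry $a_i$ of $a\in\mathcal N$ can be replaced by zero if another nonzero entry remains: take $v=a_ie_i$ and $b=-v$. Second, for distinct $i,j,l$ and signs $\alpha,\beta$,

$$e_i+\alpha e_j\in\mathcal N\ \text{ and }\ e_j+\beta e_l\in\mathcal N\quad\Longrightarrow\quad e_i-\alpha\beta e_l\in\mathcal N.\tag{7}$$

Here we take $v=\alpha e_j$ and $b=-\alpha(e_j+\beta e_l)$.

For a flexible type $Q$ on $S$, the functions $F_Q^{N|S|}\delta(y+Ne_S)$ converge to $\iota[e_S^\top y=0,\ y_l=0\text{ for }l\notin S]$ as $N\to\infty$. Spreading along the $e_l$ with $l\notin S$ gives $e_S\in\mathcal N$. Thus $e_i+e_j\in\mathcal N$ for distinct $i,j\in S$. For a connecting type on $S$, rule (6) with $v=e_S$ gives $e_i-e_j\in\mathcal N$ for distinct $i,j\in S$.

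If $m=2$, both types are present, and we are done. Let $m\ge3$. By connectedness and (7), at least one of $e_i\pm e_j$ lies in $\mathcal N$ for every pair of legs.

If some flexible type has $|S|\ge3$, deleting entries of $e_S$ gives a vector with three nonzero entries. Otherwise, since the portfolio is not exceptional, it has a flexible type on two legs or a connecting type on a set $S\ne\mathcal I$. In both cases there are a direction $v$ and distinct legs $i,j,l$ with $v_i=1$, $v_j=\pm1$, and $v_l=0$. Apply (6) to $a=e_i\pm e_l\in\mathcal N$ and $b=-v_je_j$. Again we obtain three nonzero entries.

Finally, write such a vector, up to sign, as $e_i+\alpha e_j+\beta e_l$. Deleting entries shows that $e_i+\alpha e_j$, $e_i+\beta e_l$, and $e_l+\alpha\beta e_j$ belong to $\mathcal N$. By (7), so does $e_i-\alpha e_j$. Hence both signs occur for the pair $\{i,j\}$. Rule (7) passes this property from a pair to every pair that meets it, and thus to all pairs. □

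## 4. Value functions of non-exceptional portfolios

We first construct arbitrary functions of $m-1$ inventories, using the remaining leg as working space. We then recover the last dimension, and finally remove the approximation error.

### 4.1. Functions of $m-1$ inventories

We need the fact that random demand can transfer information from low inventories into a given interval. For $h:\mathbb Z\to\mathbb R$, write $A_ph(t)=(1-p)h(t)+ph(t-1)$.

**Lemma 6.** *Let $0\le q_0<\dots<q_N$ be integers. Let $h_0,\dots,h_N:\mathbb Z\to\mathbb R$ satisfy $h_j(-q_j)=1$ and $h_j(t)=0$ for $-q_j<t\le N$. For every integer $\nu\ge q_N+N$ and all sufficiently small $p>0$, the restrictions of $A_p^\nu h_0,\dots,A_p^\nu h_N$ to $\{0,\dots,N\}$ form a basis of $\mathbb R^{N+1}$.*

*Proof.* The determinant computation is given in Appendix A. □

**Lemma 7.** *Every function in $\Omega$ that is independent of some coordinate belongs to $\mathcal K$. If $m=2$, so does every function of $y_1+y_2$.*

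*Proof.* Let $n=m-1$. Let $\mathcal G$ be the set of functions $G:\mathbb Z^n\to[-\infty,\infty)$ with $G(y_1,\dots,y_n)\in\mathcal K$. This set is closed under limits and translations. To show that it contains all functions, it suffices to produce arbitrary real values on arbitrarily large cubes.

*Case $m\ge3$.* Suppose that $f\in\mathcal K$ is independent of $y_j$, and let $a\in\mathcal N$ have $a_i,a_j\ne0$, where $i\ne j$. Cut by $a^\top y=0$ and spread along $e_i$. Every line parallel to $e_i$ meets the hyperplane in exactly one lattice point. The result is therefore $f$ with the substitution

$$y_i\ \longmapsto\ -a_i\sum_{l\ne i}a_ly_l.\tag{8}$$

For $a=e_i\mp e_j$, this replaces $y_i$ by $\pm y_j$ and frees coordinate $i$. By repeating such moves, we can place the $n$ arguments of a function on any $n$ coordinates, in any order and with any signs. In particular, the choice of coordinates in the definition of $\mathcal G$ is immaterial.

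Now let $a\in\mathcal N$ have exactly three nonzero entries, at $i,j,l$. Place the first two arguments of $G\in\mathcal G$ on $y_i$ and $y_l$, and keep $y_j$ free. Then (8) shows that $G(\pm x_1\pm x_2,x_2,\dots,x_n)\in\mathcal G$ for some choice of signs. Products of this substitution and signed permutations give all unimodular matrices. Hence

$$G\in\mathcal G,\quad U\in GL_n(\mathbb Z)\quad\Longrightarrow\quad G\circ U\in\mathcal G.$$

The set $\mathcal G$ is closed under $D_{e_1,s}$. By conjugation, it is closed under $D_{w,s}$ for every $w\in\mathbb Z^n$ with coprime entries.

Let $L=N^n$, and let $s_0,\dots,s_{L-1}$ be arbitrary reals. Start with $\iota[x_1=0]\in\mathcal G$ and apply $D_{w_j,s_j}$ for $j=0,\dots,L-1$, where

$$w_j=(L+j,1,0,\dots,0)^\top.$$

The result depends on $x_1$ only and equals

$$G(x_1)=\max\Big\{\sum_{j\in J}s_j:\ J\subseteq\{0,\dots,L-1\},\ \sum_{j\in J}(L+j)=x_1\Big\}.$$

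Only singletons $J$ have their sum in $[L,2L-1]$, so $G(L+j)=s_j$. The function $G(L+x_1+Nx_2+\dots+N^{n-1}x_n)$ lies in $\mathcal G$ and takes arbitrary prescribed values on $\{0,\dots,N-1\}^n$.

*Case $m=2$.* Here $e_1-e_2$ is a direction. Cutting $G(y_1)$ by $y_2=0$ and spreading along $e_1-e_2$ gives $G(y_1+y_2)$. Conversely, cutting $G(y_1+y_2)$ by $y_2=0$ and spreading along $e_2$ gives $G(y_1)$. The same holds with the legs exchanged. Thus the three forms $y_1$, $y_2$, and $y_1+y_2$ define the same set $\mathcal G$.

Now cut $G(y_1)$ by $y_1=y_2$ and spread along $e_1-e_2$. This shows that $\mathcal G$ contains the function equal to $G(t/2)$ for even $t$ and to $-\infty$ for odd $t$. Applying $D_{e_1,s}$ turns it into

$$G(\lfloor t/2\rfloor)+s\,(t\bmod2).$$

The zero function belongs to $\mathcal G$, by spreading $\delta$ along both unit vectors. By induction, $\mathcal G$ contains every linear combination of the binary digits $\beta_j(t)=\lfloor t/2^j\rfloor\bmod2$.

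Given $N$, choose $l$ with $2^l>N$ and put $h_j(t)=1-\beta_{l+j}(t-2^l)$ for $j=0,\dots,N$. The linear span of these functions lies in $\mathcal G$. They satisfy the hypothesis of Lemma 6 with $q_j=2^{l+j}-2^l+1$. Since $\mathcal G$ is closed under $A_p$, its elements take arbitrary values on $\{0,\dots,N\}$. □

### 4.2. Functions of all inventories

Write $y=(x,t)$ with $x\in\mathbb Z^{m-1}$ and $t=y_m$, and let $X=\{0,\dots,N\}^{m-1}$. We next obtain functions that are arbitrary in $x\in X$ and constant on blocks of consecutive values of $t$.

**Lemma 8.** *For every $N\ge1$, there are an integer $L\ge1$ and a map $o:X\to\mathbb Z$ with the following property. For every bounded $G:X\times\mathbb Z\to\mathbb R$, some $f\in\mathcal K$ satisfies*

$$f(x,t)=G\big(x,\lfloor(t-o(x))/L\rfloor\big)\qquad\text{for all }x\in X,\ t\in\mathbb Z.$$

*Proof.* In both cases below, $g$ is a bounded real function that is chosen at the end, and $\rho=\sup g-\inf g$. If a function takes only values of $g$ on its domain, then spreading with penalty $\rho$ leaves its values on that domain unchanged.

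*Case $m\ge3$.* Put $L=N+1$, $o(x)=x_1$, and $\sigma(t)=t\bmod L\in\{0,\dots,N\}$. By Lemma 7 and two cuts, $\mathcal K$ contains

$$f_1(y)=g(y_2,\dots,y_m)+\iota\big[|y_2-\sigma(y_m)|\le N\big]+\iota\big[|y_1-y_2|\le N\big].$$

Spread along $e_2$ with penalty $\rho$. The domain becomes $\{y:|y_1-\sigma(y_m)|\le2N\}$. Trim $2N$ times by $e_1$ and $2N$ times by $-e_1$, and call the result $f_2$. Its domain is $\{y:y_1=\sigma(y_m)\}$. Every point of this domain with $0\le y_2\le N$ lies in $\operatorname{dom}f_1$, so $f_2(y)=g(y_2,\dots,y_m)$ there.

Let $f=D_{e_m,0}^{L-1}f_2$. For $x\in X$, exactly one of the points $(x,t),(x,t-1),\dots,(x,t-L+1)$ lies in $\operatorname{dom}f_2$. Hence

$$f(x,t)=g\big(x_2,\dots,x_{m-1},\ x_1+L\lfloor(t-x_1)/L\rfloor\big).$$

The map $(x,j)\mapsto(x_2,\dots,x_{m-1},x_1+Lj)$ is injective on $X\times\mathbb Z$. We define $g$ by $G$ on its image and by zero elsewhere.

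*Case $m=2$.* Put $L=2N+2$ and $o=0$. By Lemma 7 and two cuts, $\mathcal K$ contains

$$f_1(y)=g(y_1+y_2)+\iota\big[y_1+y_2\in L\mathbb Z+\{0,\dots,N\}\big]+\iota[0\le y_1\le N].$$

Spread along $e_1$ with penalty $\rho$. The domain becomes $\{y:y_2\in L\mathbb Z+\{-N,\dots,N\}\}$, in which consecutive strips are separated by one row. Trimming $N$ times by each of $\pm e_2$ leaves a function $f_2$ with domain $\mathbb Z\times L\mathbb Z$.

For $x\in X$, the point $(x,Lj)$ lies in $\operatorname{dom}f_1$, so $f_2(x,Lj)=g(x+Lj)$. Take $f=D_{e_2,0}^{L-1}f_2$, and define $g(x+Lj)=G(x,j)$ for $x\in X$ and $g=0$ elsewhere. □

**Lemma 9.** $\mathcal K=\Omega$.

*Proof.* Fix $N$ and a real target function on $X\times\{0,\dots,N\}$. For each $x\in X$, Lemma 8 divides the line $\{x\}\times\mathbb Z$ into blocks. Choose $N+1$ blocks with right endpoints $0\ge-q_0(x)>\dots>-q_N(x)$. Let $h_{x,j}(t)$ be $1$ for $t\le-q_j(x)$ and $0$ otherwise.

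These functions are bounded and constant on blocks. By Lemma 8, for any coefficients $c_{x,j}$ there is an $f\in\mathcal K$ with $f(x,\cdot)=\sum_jc_{x,j}h_{x,j}$ for all $x\in X$.

Since $X$ is finite, one pair $(\nu,p)$ satisfies Lemma 6 for all $x\in X$. The operator $A_{m,p}^\nu$ acts on each line separately. We can thus choose the coefficients so that $A_{m,p}^\nu f$ equals the target on the whole cube. Translations and limits complete the proof. □

### 4.3. Exact realization

Lemmata 3 and 9 realize every function up to an arbitrarily small error. Finitely many additional requests remove that error.

**Theorem 1.** *Let the portfolio be connected and not exceptional. Then every function $g:B\to\mathbb R$ on a finite set $B\subset\mathbb Z^m$ is realizable. That is, for all sufficiently large $R$, there are a Bernoulli instance, a vector $y^0$, and a constant $\gamma$ with*

$$V_\tau(y^0+z)=\gamma+R\,\mathbf 1^\top z+g(z)\qquad\text{for all }z\in B.$$

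*Proof.* Write $A=A_{1,1/2}$ and $\Delta f(y)=f(y)-f(y-e_1)$, and put $B'=B-\{0,1,2\}e_1$. Extend $g$ by zero. The operator $A$ maps the real functions on $\mathbb Z^m$ onto themselves, as one sees by recursion along lines parallel to $e_1$. So there is a real $h_0$ with $A^2h_0=g$.

Choose $\alpha\in\mathbb R^m$ such that $1,\alpha_1,\dots,\alpha_m$ are linearly independent over $\mathbb Q$, and let $\kappa(y)=(-1)^{y_1}(1+\alpha^\top y)$. Then $A^2\kappa=0$, and

$$\Delta\kappa(y)=(-1)^{y_1}(2+2\alpha^\top y-\alpha_1)$$

is injective. For large $M$, the function $h=h_0+M\kappa$ therefore satisfies $A^2h=g$, and $\Delta h$ is injective on $B'$.

Number the points of $B'$ so that $\Delta h(z^1)<\dots<\Delta h(z^n)$. Choose $s_j>\Delta h(z^j)$, with $s_j<\Delta h(z^{j+1})$ for $j<n$. The functions $\psi_j=(s_j-\Delta h)^+$ restrict to a triangular basis of $\mathbb R^{B'}$.

Let $0<\eta<1/2$. By Lemma 9, there is a function $f_\eta=W(-\lambda\|\cdot\|)$ that differs from $h-\eta\sum_j\psi_j$ by at most $\eta^2$ on the finite set $B'-\{0,\dots,n\}e_1$. For $u\in[-1,1]^n$, apply to $f_\eta$ in turn the operators

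$$T_{e_1,s_j,p_j}f=f+p_j(s_j-\Delta f)^+,\qquad p_j=\eta(1+u_j),\quad j=1,\dots,n.$$

At all points that affect the result on $B'$, every intermediate function equals $h+O(\eta)$. Step $j$ therefore adds $p_j\psi_j+O(\eta^2)$ on $B'$, uniformly in $u$. In the basis $(\psi_j)$, the result on $B'$ is

$$h+\eta\sum_{j=1}^n\big(u_j+E_j(u)\big)\psi_j,$$

where $E$ is continuous and $E(u)=O(\eta)$ uniformly in $u$.

For small $\eta$, the map $-E$ sends $[-1,1]^n$ into itself. Brouwer's theorem gives a point $u$ with $u+E(u)=0$. For this $u$, the result equals $h$ on $B'$. Two applications of $A$ then give $g$ on $B$, and Lemma 3 supplies the instance. □

*Remark 1.* Consider any inequality $\sum_{z\in B}c_zV_t(y+z)\ge0$ with $c\ne0$ that is unaffected by adding affine functions to $V_t$. Taking $g=-c$ in Theorem 1 shows that some instance violates it. This covers concavity, submodularity, supermodularity, subconcavity, and all their linear variants with longer steps or higher differences.

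## 5. Optimal accept-and-assign policies

A booking decision compares a fare with a difference of values. The affine term in (3) can be offset by the fare, so Theorem 1 carries over to decisions.

**Theorem 2.** *Let the portfolio be connected and not exceptional, and let $Q$ be one of its types. Let $B\subset\mathbb Z^m$ be finite and $C\subseteq B$.*

*(i) There are a Bernoulli instance with $Q_\tau=Q$ and a vector $y^0$ such that, in period $\tau$, acceptance is strictly optimal on $y^0+C$ and rejection is strictly optimal on $y^0+(B\setminus C)$.*

*(ii) If $Q$ is flexible and $i\ne j$ are two of its legs, there are a Bernoulli instance with $Q_\tau=Q$ and a vector $y^0$ such that the unique optimal decision in period $\tau$ assigns the request to leg $i$ on $y^0+C$ and to leg $j$ on $y^0+(B\setminus C)$.*

*Proof.* For (i), set $g=0$ outside $B$. Define $g$ on $B$ in the order of increasing $\mathbf 1^\top z$ by

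$$g(z)=\max_{v\in Q}g(z-v)+\begin{cases}-1&\text{if }z\in C,\\+1&\text{otherwise.}\end{cases}$$

Realize $g$ on $B\cup(B-Q)$ by Theorem 1. Put a request of type $Q$ in front, with fare $R\,\mathbf 1^\top v$; this number is the same for all $v\in Q$. At $y^0+z$, the gain from accepting is $\max_{v\in Q}g(z-v)-g(z)$. It equals $1$ on $C$ and $-1$ on $B\setminus C$.

For (ii), choose $g$ by recursion along lines parallel to $e_i-e_j$ so that $g(z-e_i)-g(z-e_j)$ is $1$ on $C$ and $-1$ on $B\setminus C$. Add $M\sum_{l\ne i,j}z_l$ to $g$, with $M$ so large that every other leg is a strictly worse choice throughout $B$. Realize this function on $B\cup(B-Q)$. Then put a request of type $Q$ in front whose fare is high enough to exclude rejection. □

*Example 1.* An airline operates a morning, a noon, and an evening flight. Besides the specific products, it sells "morning or noon" and "noon or evening" tickets. For every $N$, Theorem 2 provides an instance with the following property. For $1\le k\le N$, a request for the morning flight should be accepted at inventory $y^0+ke_1$ if and only if $k$ is prime. In particular, no bound on the number of thresholds per line of states holds across instances.

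We can now state the classification.

**Theorem 3.** *For a connected portfolio, the following statements are equivalent.*

*(a) The portfolio is not exceptional.*

*(b) Every real function on every finite subset of $\mathbb Z^m$ is realizable.*

*(c) The conclusion of Theorem 2(i) holds for all $Q$, $B$, and $C$.*

*(d) Some instance of model (1) has a value function that is not componentwise concave.*

*Proof.* Theorem 1 shows that (a) implies (b), and the proof of Theorem 2 shows that (b) implies (c).

Assume (c), and take $Q=\{e_1\}$, $B=\{0,e_1\}$, and $C=\{0\}$. Then

$$V_{\tau-1}(y^0)-V_{\tau-1}(y^0-e_1)<r_\tau<V_{\tau-1}(y^0+e_1)-V_{\tau-1}(y^0),$$

where $y^0_1\ge1$ because acceptance is feasible at $y^0$. This gives (d). Finally, (d) implies (a) by Lemma 1. □

## 6. Conclusions

We determined how far the local structure of static and dynamic seat allocation extends for connected portfolios in which every leg is sold on its own. Value functions are componentwise concave for one leg, for two substitutable legs, and for one itinerary together with its local traffic. For every other such portfolio, value functions are locally arbitrary up to an affine term, and acceptance regions are locally arbitrary as well. The restriction to two flights in the known switching-curve results is therefore necessary.

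Monotonicity theorems for three or more flights must consequently restrict the fares or the demand, or settle for approximate optimality. Our construction leaves open whether the same freedom exists with a fixed number of fare classes, with stationary demand, or with low-before-high arrivals. It would also be useful to know how small the capacities and the slope $R$ can be for a given function.

## References

Bertsimas, D. and Popescu, I. (2003). Revenue management in a dynamic network environment. *Transportation Science*, **37**(3), 257–277.

Boldrin, M. and Montrucchio, L. (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, **40**(1), 26–39.

Chen, S., Gallego, G., Li, M. Z., and Lin, B. (2010). Optimal seat allocation for two-flight problems with a flexible demand segment. *European Journal of Operational Research*, **201**(3), 897–908.

Debreu, G. (1974). Excess demand functions. *Journal of Mathematical Economics*, **1**(1), 15–21.

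Gallego, G. and Phillips, R. (2004). Revenue management of flexible products. *Manufacturing and Service Operations Management*, **6**(4), 321–337.

Gönsch, J. and Steinhardt, C. (2013). Using dynamic programming decomposition for revenue management with opaque products. *Business Research*, **6**(1), 94–115.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems*, **1**(1), 1–76.

Koole, G. (2012). Two is easy, three is hard: Extending convexity to higher dimensions and multi-server queues. Talk, Workshop on Structural Properties in Markov Decision Processes, INRIA, Paris.

Lautenbacher, C. J. and Stidham, S. (1999). The underlying Markov decision process in the single-leg airline yield-management problem. *Transportation Science*, **33**(2), 136–146.

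Morton, A. (2006). Structural properties of network revenue management models: An economic perspective. *Naval Research Logistics*, **53**(8), 748–760.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Papadimitriou, C., Pollner, T., Saberi, A., and Wajc, D. (2021). Online stochastic max-weight bipartite matching: Beyond prophet inequalities. arXiv:2102.10261.

Sayah, D. and Irnich, S. (2013). Solving static and dynamic seat allocation models with two substitutable resources. Discussion Paper 1311, Gutenberg School of Management and Economics, Mainz.

Sayah, D. and Irnich, S. (2019). Optimal booking control in revenue management with two substitutable resources. *Mathematical Methods of Operations Research*, **89**. doi:10.1007/s00186-018-0646-0.

Talluri, K. and van Ryzin, G. (1998). An analysis of bid-price controls for network revenue management. *Management Science*, **44**(11), 1577–1593.

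Topkis, D. M. (1998). *Supermodularity and Complementarity*. Princeton University Press.

Zhang, D. and Cooper, W. L. (2005). Revenue management for parallel flights with customer-choice behavior. *Operations Research*, **53**(3), 415–431.

## Appendix

### A. Proofs

*Proof of Lemma 1.* In case (E2), Sayah and Irnich (2013, Lemmata 3, 6, and 8) show that single requests, batch requests, and expectations preserve multimodularity, that is, submodularity together with subconcavity. The dynamic case is due to Chen *et al.* (2010). Multimodularity implies componentwise concavity. Their state is the booking level $c-y$ for a capacity vector $c$, which does not affect this conclusion.

In cases (E1) and (E3), we use the standard argument for $L^\natural$-concavity (see Murota, 2003). We claim that

$$\hat V_t(y,k)=V_t(y-k\mathbf 1)$$

is supermodular on the lattice $\{(y,k)\in\mathbb Z^{m+1}:y\ge k\mathbf 1\}$. This is clear for $t=0$. A batch of $d$ specific requests for leg $i$ transforms $\hat V$ into

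$$\max_{y_i-d\le w\le y_i}\big\{r(y_i-w)+\hat V(y+(w-y_i)e_i,\,k)\big\},$$

and a batch of $d$ connecting requests transforms it into

$$\max_{k\le w\le k+d}\big\{r(w-k)+\hat V(y,w)\big\}.$$

In both expressions, the argument of $\hat V$ is restricted to its lattice. The feasible triples $(y,k,w)$ form a sublattice on which the objective is supermodular. Maximizing such a function over one variable preserves supermodularity (Topkis, 1998, Theorem 2.7.6), and so does taking expectations. This proves the claim.

Applying supermodularity to the points $(y+2e_i,0)$ and $(y+\mathbf 1,1)$ gives $V_t(y+2e_i)+V_t(y)\le2V_t(y+e_i)$. □

*Remark 2.* Subconcavity is needed in the induction for (E2), contrary to Remark 1 of Sayah and Irnich (2013), which we do not use. In their booking-level notation, $W(x)=-(2x_1+x_2)^2$ is componentwise concave and submodular. However, $\max\{W(x),8+W(x+e_1)\}$ takes the values $4,-1,-4$ at $x=(0,0),(0,1),(0,2)$ and is not concave in $x_2$.

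*Proof of Lemma 6.* For $0\le k\le N$, we have

$$A_p^\nu h_j(k)=\sum_{i=0}^\nu\binom\nu ip^i(1-p)^{\nu-i}h_j(k-i)=p^{k+q_j}\left(\binom{\nu}{k+q_j}+O(p)\right).$$

Divide row $k$ by $p^k$ and column $j$ by $p^{q_j}$. It then suffices to show that the matrix with entries $\binom{\nu}{k+q_j}$ is nonsingular. This is a classical fact from the theory of total positivity (see Karlin, 1968), and we include a direct proof.

For $0\le q\le\nu-N$,

$$\binom{\nu}{k+q}=\frac{\nu!}{(q+N)!\,(\nu-q)!}\,\pi_k(q),\qquad\pi_k(q)=\prod_{l=k+1}^N(q+l)\prod_{l=0}^{k-1}(\nu-q-l).$$

Each $\pi_k$ is a polynomial of degree $N$. It vanishes at $-l$ for $k<l\le N$ and does not vanish at $-k$. Hence $\pi_0,\dots,\pi_N$ form a basis of the polynomials of degree at most $N$. Their values at the $N+1$ distinct points $q_0,\dots,q_N$ therefore form a nonsingular matrix. The positive factors above only rescale its columns. □
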